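# The Minimax Regret of Repeated Security Games with No Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study repeated security games in which a defender covers at most $k$ of $n$ targets per round, an adaptive attacker strikes at most $m$, and the defender knows neither the payoffs nor how the attacker behaves. Xu, Tran-Thanh and Jennings stated a regret bound of $O(\sqrt{kmT\min\{k,m\}\log n})$ over $T$ rounds. We show that this bound is too large for long games and unattainable for short ones. We give a strategy that runs in polynomial time with a best-response oracle, under arbitrary scheduling constraints, and whose regret is at most
$$\sqrt{2kmT\ln\frac{n}{\max\{k,m\}}}\;+\;n\ln\frac{T\min\{k,m\}}{n}$$
up to lower-order terms. Our lower bounds show that it is minimax optimal up to a universal constant for all $n\ge 2k$, $m$ and $T$. If covering a target need not be beneficial in every single round, then the displayed sum is the exact asymptotic minimax regret, including both leading constants.

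**General Terms:** Algorithms; Security; Theory

**Keywords:** Repeated Security Games; Minimax Regret; Sparse Semi-bandits

## 1. INTRODUCTION

Agencies that protect wildlife or fisheries meet their opponents day after day. They rarely know what each site is worth or how the opponents choose among sites, and they learn what happened only where they patrolled. Xu, Tran-Thanh and Jennings [16] modelled this situation as adversarial combinatorial online learning with semi-bandit feedback. Its distinguishing feature is sparsity: an attacker with $m$ resources creates at most $m$ nonzero rewards per round. Their main theorem states that an efficient strategy, FPL-UE, has regret $O(\sqrt{kmT\min\{k,m\}\log n})$.

The existing guarantees for this model have three shortcomings. First, the bound of [16] cannot hold as stated, because it leaves out the cost of finding the attacked targets (see Section 4). Second, the bounds known to hold for general $k$ are much larger than necessary. Audibert, Bubeck and Lugosi [1] obtain $O(\sqrt{knT})$, which ignores sparsity. Erez and Koren [7] exploit sparsity, and for a set $\mathcal V$ of defender strategies their result gives $\widetilde O(|\mathcal V|+\sqrt{kmT\log|\mathcal V|})$. Here $|\mathcal V|$ is typically exponential in $k$. Third, we know of no lower bound that determines the joint dependence on $n$, $k$, $m$ and $T$.

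To close these gaps, we propose Mirror Descent with a Unit Barrier (**MD-UB**) and construct attackers that match its guarantee. Our contributions are as follows.

- For every set of schedules, MD-UB is oracle-efficient and attains the bound in the abstract. Its square-root term improves on that of [16] by a factor of order at least $\sqrt{\min\{k,m\}}$. Without scheduling constraints it improves on that of [7] by a factor of order at least $\sqrt k$, and it replaces the additive $|\mathcal V|$ by $O(n\log T)$. The guarantee extends to approximate best responses.
- In the model of [16], we determine the minimax regret up to a universal constant for all $n\ge2k$, $m$ and $T$. We determine it up to a factor $1+o(1)$ when the cost of searching dominates.
- When the effect of covering a target may have either sign, we determine the minimax regret up to a factor $1+o(1)$ whenever both logarithms are large. Both leading constants of MD-UB are optimal, and the two costs add.

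### 1.1 Additional Related Work

The case $k=1$ is the sparse multi-armed bandit. Kwon and Perchet [12] proved a lower bound of $\Omega(\sqrt{mT})$, and an upper bound of $O(\sqrt{mT\log(n/m)})$ for sparse nonnegative losses. Bubeck, Cohen and Li [5] obtained $10\sqrt{mT\ln n}+20n\ln T$ for sparse rewards of either sign. The idea of adding a logarithmic barrier to an entropy is theirs, and our strategy builds on it. Nguyen et al. [14] obtained a leading term of order $\sqrt{mT\log(n/m)}$ for signed losses. For general $k$, Lattimore et al. [13] proved the $\Omega(\sqrt{knT})$ lower bound without sparsity or scheduling constraints. Sparse stochastic semi-bandits are studied in [7, 15].

We also borrow from two other lines of work. Projecting with an approximation oracle goes back to Kakade, Kalai and Ligett [11] and Garber [9], and we implement it by the Frank–Wolfe method [8]. Lower bounds that improve a neglected arm in mid-game, or hide a good arm behind a known one, appear in [2, 6, 10]. Lemma 6 uses this idea at all time scales simultaneously. Adaptive adversaries were recently shown to force a logarithmic factor in *high-probability* bandit regret [3], whereas our lower bounds concern expected regret against a fixed strategy. Finally, Balcan et al. [4] study online security games with known attacker types who best respond, which is a different model.

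## 2. PROBLEM FORMULATION

We first describe the game, following [16], and then define the minimax regret.

**The Game:** The defender's pure strategies form a set $\mathcal V\subseteq\{0,1\}^n$, with $\|v\|_1\le k$ for all $v\in\mathcal V$. Every target is covered by some $v\in\mathcal V$. In round $t=1,\dots,T$ the defender picks $v_t\in\mathcal V$, and the attacker picks $a_t\in\{0,1\}^n$ with $\|a_t\|_1\le m$. Here $1\le k,m\le n$. An attacked target $i$ gives the defender $U^c_{t,i}$ if it is covered and $U^u_{t,i}$ otherwise, both in $[-\frac12,\frac12]$. Her utility is therefore
$$v_t\cdot r_t+\sum_i a_{t,i}U^u_{t,i},\qquad\text{where } r_{t,i}=a_{t,i}\,(U^c_{t,i}-U^u_{t,i}).$$
Only the first term depends on her action. The reward vector $r_t$ has at most $m$ nonzero entries.

With **standard payoffs**, as in [16], covering never hurts, so $r_t\in[0,1]^n$. With **general payoffs** we require only $r_t\in[-1,1]^n$. This includes noisy payoffs for which covering helps only on average.

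**Information and Behaviour Assumptions:** The defender knows $n,k,m,T$ and observes $r_{t,i}$ only when $v_{t,i}=1$. The vector $r_t$ may be random and may depend on all earlier rounds. Given the past, it is independent of $v_t$. An attacker who ignores the defender's past actions is called *oblivious*.

The defender accesses $\mathcal V$ through a deterministic *$\alpha$-oracle*, where $0<\alpha\le1$. Given $g\in\mathbb R^n$, it returns $\mathcal O(g)\in\mathcal V$ with $g\cdot\mathcal O(g)\ge\alpha\max_{v\in\mathcal V}g\cdot v$. Exact best response, assumed in [16], is the case $\alpha=1$.

With standard payoffs, an oracle for nonnegative vectors suffices. Call it on the positive part of $g$ and delete the targets with $g_i<0$. This gives an $\alpha$-oracle for the downward closure of $\mathcal V$, and deploying the full schedule in place of its subset can only add reward.

**Regret:** Define
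$$R^\alpha_T=\max_{v\in\mathcal V}\ \mathbb E\sum_{t=1}^T r_t\cdot(\alpha v-v_t),\qquad R_T=R^1_T .$$
The quantity $R_T$ is the one analysed in [16]. Let $R_T^+$ and $R_T^\pm$ be its minimax values under standard and general payoffs, when $\mathcal V$ consists of all sets of at most $k$ targets. Clearly $R_T^+\le R_T^\pm$. Throughout, we write
$$s=\min\{k,m\},\qquad K=\max\{k,m\},\qquad \Lambda=\ln\frac nK,\qquad \Gamma=\ln\frac{sT}{n}.$$
Note that $sK=km$, and that $|r_t\cdot x|\le s$ for every $x\in P:=\operatorname{conv}\mathcal V$.

## 3. AN OPTIMAL DEFENCE STRATEGY

MD-UB is online mirror descent on the vector of coverage probabilities, as in [1]. We describe its regulariser, then its projection step, and then the full strategy.

**The regulariser:** Set
$$\kappa=\frac1{1+\Lambda},\qquad \rho=\frac{\kappa m}{s},\qquad H=1+\Lambda+\ln(2+\Lambda),\qquad \eta=\sqrt{\frac{2kH}{(1+\kappa)mT}} .$$
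Let $\Psi(x)=\sum_i\phi(x_i)$, where
$$\phi(x)=-\frac{f(x)}\eta-\ln x,\qquad f(x)=\int_0^x\ln\frac{1+\rho w}{(1+\rho)w}\,dw .$$
Then
$$\phi''(x)=\frac1{\eta x(1+\rho x)}+\frac1{x^2}.$$

The first part acts as an entropy whose learning rate $\eta(1+\rho x)$ is larger on well-covered targets. Since few targets are well covered, this costs little, and it replaces $\ln(n/k)$ by $\ln(n/K)$. The second part is the barrier of [5]. We show that a barrier of weight exactly one keeps the update stable with no loss in the constant.

**The projection:** Let $\bar v=\frac1n\sum_i\mathcal O(e_i)$, where $e_i$ is the $i$th unit vector. Since $\mathcal O(e_i)$ covers target $i$, we have $\bar v_i\ge1/n$. Set
$$\nu=\frac1{2nT},\qquad \zeta=\frac1{T+1},\qquad \beta=\frac{\zeta}{n\,\phi''(\nu/n)}.$$

> **Algorithm 1: Project($z$)**
> 1. Set $x=\bar v$.
> 2. Let $g=z-\nabla\Psi(x)$ and $w=(1-\nu)\mathcal O(g)+\nu\bar v$.
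> 3. If $g\cdot(w-x)\le\zeta$, return $x$. Otherwise set $x\leftarrow x+\beta(w-x)$ and go to step 2.

We store $x$ as an explicit mixture of pure strategies, so we can sample a pure strategy with mean $x$.

**The MD-UB algorithm:**

> **Algorithm 2: MD-UB**
>
> Set $x_1=\text{Project}(0)$. For $t=1,\dots,T$:
> 1. Play a random $v_t\in\mathcal V$ with mean $x_t$.
> 2. Set $\widehat r_{t,i}=r_{t,i}v_{t,i}/x_{t,i}$ for every $i$.
> 3. Set $x_{t+1}=\text{Project}(\nabla\Psi(x_t)+\widehat r_t)$.

## 4. PERFORMANCE ANALYSIS

Our first result bounds both the running time and the regret.

**THEOREM 1.** *For every $\mathcal V$, MD-UB uses $\mathrm{poly}(n,T)$ oracle calls and real arithmetic operations (including logarithms). Against every attacker, even with general payoffs,*
$$R^\alpha_T\le\sqrt{2kmT\big(\Lambda+\ln(2+\Lambda)+3\big)}+n\ln\frac{1+2sT/n}{\alpha}+n+3 .$$

Approximate oracles matter because best response is often NP-hard. For example, if identical patrols choose routes from a list, best response is a maximum coverage problem, and the greedy algorithm gives $\alpha=1-1/e$.

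Our second result shows that Theorem 1 is tight for $\alpha=1$.

**THEOREM 2.** *Let $n\ge2k$.*

*(a) For all $m$ and $T$, both $R_T^+$ and $R_T^\pm$ are within universal constant factors of*
$$\min\Big\{sT,\ \sqrt{kmT(1+\Lambda)}+n\ln\big(1+sT/n\big)\Big\}.$$

*(b) Along any sequence of parameters with $\Lambda\to\infty$ and $\Gamma\to\infty$,*
$$R_T^\pm=(1+o(1))\big(\sqrt{2kmT\Lambda}+n\Gamma\big).$$

*(c) If in addition $kmT=o(n^2\Lambda)$, then $R_T^+=(1+o(1))\,n\Gamma$.*

Because Theorem 1 holds for every $\mathcal V$, the same formulas describe the worst case over all scheduling constraints. The lower bounds for $R_T^+$ use the fixed, known payoffs $U^c=\frac12$ and $U^u=-\frac12$. In the lower bound for $R_T^\pm$, every reward has a nonnegative conditional mean.

We now compare with Theorem 1 of [16]. When $kmT\ge n^2(1+\Lambda)$, our bound is $O(\sqrt{kmT(1+\Lambda)})$, which removes the factor $\sqrt{\min\{k,m\}}$ and reduces the logarithm.

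For short games the bound stated in [16] is false. Take $k=m=1$ and $T=n$, and let the attacker strike the same uniformly chosen target in every round, with reward $1$. Any defender has found it by round $t$ with probability at most $t/n$. Her regret is thus at least $(n-1)/2$, while the stated bound is $O(\sqrt{n\log n})$. The gap in that proof is that the inequality $\|r_t\|_1\le m$ is applied to the importance-weighted estimate of $r_t$, which need not satisfy it.

Theorems 1 and 2 are proved in Sections 6 and 7.

## 5. ZERO-SUM SECURITY GAMES

Suppose the payoffs are fixed and the game is zero-sum, with value $u^*$ to the defender. Let $B_T$ denote the bound of Theorem 1 at $\alpha=1$. The usual argument turns this bound into a security guarantee.

**COROLLARY 3.** *With exact best responses, the expected average utility of MD-UB against any attacker is at least $u^*-B_T/T$.*

PROOF. A maximin mixed strategy earns at least $u^*$ against each $a_t$. Average the regret bound over the pure strategies in this mixture. □

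## 6. PROOF OF THEOREM 1

We need one lemma about the projection and one about the regulariser. Let $P_\alpha=\{(1-\nu)\alpha p+\nu\bar v:p\in P\}$.

**LEMMA 4.** *Every call to Project in Algorithm 2 stops after $\mathrm{poly}(n,T)$ steps. Its output $x$ lies in $P\cap[\nu/n,1]^n$ and satisfies*
$$(z-\nabla\Psi(x))\cdot(u-x)\le\zeta\qquad\text{for all }u\in P_\alpha. \tag{1}$$

PROOF. All iterates lie in $P_1\subseteq P\cap[\nu/n,1]^n$. The oracle guarantees $g\cdot u\le g\cdot w$ for all $u\in P_\alpha$, so the stopping rule gives (1).

Since $\phi''$ is decreasing and $\|w-x\|_2^2\le n$, each update increases $F(x)=z\cdot x-\Psi(x)$ by at least
$$\beta\zeta-\tfrac12\beta^2n\,\phi''(\nu/n)=\tfrac12\beta\zeta .$$
On $(0,1]$ we have $|\phi'(x)|\le(1+1/\eta)/x$ and $\phi''(x)\le(1+1/\eta)/x^2$. Also $1/\eta\le\sqrt{mT}$ and $|\widehat r_{t,i}|\le n/\nu$. Hence $1/(\beta\zeta)$, $\|z\|_\infty$ and the range of $F$ on $[\nu/n,1]^n$ are all polynomially bounded. □

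Write $d(y,x)=\phi(y)-\phi(x)-\phi'(x)(y-x)$ for scalars, and $D(y,x)=\sum_i d(y_i,x_i)$ for vectors.

**LEMMA 5.** *For all $x,y\in(0,1]$ and $r\in[-1,1]$,*
$$\frac rx(y-x)-d(y,x)\le\frac{\eta(1+\rho x)\,r^2}{2x}.$$

PROOF. Put $\lambda=\eta(1+\rho x)$. We claim that for every $w\in(0,1]$,
$$|\phi'(w)-\phi'(x)|\ge\frac1x\min\Big\{1,\frac{|w-x|}\lambda\Big\}. \tag{2}$$
For $w\le x$ this holds because $\phi''\ge1/(\lambda x)$ on $[w,x]$. For $w=x+h$ with $h>0$, the inequality $\ln b\ge1-1/b$ gives
$$\phi'(w)-\phi'(x)=\frac1\eta\ln\frac{w(1+\rho x)}{x(1+\rho w)}+\frac h{xw}\ \ge\ \frac h{\lambda w}+\frac h{xw}=\frac1x\cdot\frac{h(x+\lambda)}{\lambda(x+h)} .$$
The last fraction is at least $h/\lambda$ if $h\le\lambda$, and at least $1$ if $h\ge\lambda$. This proves (2).

The left side of the lemma equals $\int_x^y\big[r/x-\phi'(w)+\phi'(x)\big]dw$. Since $\phi'$ is increasing and $|r|\le1$, inequality (2) bounds this by
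$$\frac1x\int_0^\infty\max\{0,\,|r|-h/\lambda\}\,dh=\frac{\lambda r^2}{2x}.\qquad\square$$

We can now bound the regret. Fix $v\in\mathcal V$, let $\gamma=n/(n+2sT)$, and take the deterministic comparator
$$u=(1-\nu)\alpha\big[(1-\gamma)v+\gamma x_1\big]+\nu\bar v\ \in P_\alpha .$$
Since $\alpha v-u=\nu(\alpha v-\bar v)+(1-\nu)\alpha\gamma(v-x_1)$, we have
$$\sum_t r_t\cdot(\alpha v-u)\le2sT(\nu+\gamma)\le1+n. \tag{3}$$

By (1) and the three-point identity for $D$,
$$\widehat r_t\cdot(u-x_t)\le D(u,x_t)-D(u,x_{t+1})+\big[\widehat r_t\cdot(x_{t+1}-x_t)-D(x_{t+1},x_t)\big]+\zeta .$$
Apply Lemma 5 to each coordinate with $r=r_{t,i}v_{t,i}$. Given the past and $r_t$, the expectation of the bracket is at most
$$\frac\eta2\sum_i r_{t,i}^2(1+\rho x_{t,i})\le\frac\eta2(m+\rho s)=\frac\eta2(1+\kappa)m .$$
The estimates are unbiased, so $\mathbb E[\widehat r_t\cdot(u-x_t)]=\mathbb E[r_t\cdot(u-v_t)]$. Also, (1) with $z=0$ gives $D(u,x_1)\le\Psi(u)-\Psi(x_1)+\zeta$. Summing over $t$,
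$$\mathbb E\sum_t r_t\cdot(u-v_t)\le\Psi(u)-\Psi(x_1)+\frac\eta2(1+\kappa)mT+1. \tag{4}$$

It remains to bound $\Psi(u)-\Psi(x_1)$. For the barrier part, $u\ge(1-\nu)\alpha\gamma x_1$ coordinatewise, so
$$\sum_i\ln\frac{x_{1,i}}{u_i}\le n\ln\frac1{\alpha\gamma}+2n\nu\le n\ln\frac{1+2sT/n}\alpha+1. \tag{5}$$
For the entropy part, $f$ is nonnegative, increasing and concave on $[0,1]$. Hence $\sum_i\big(f(x_{1,i})-f(u_i)\big)\le nf(k/n)$. For $w\le k/n$,
$$\frac{1+\rho w}{(1+\rho)w}\le1+\frac1{\rho w}\le\frac k{nw}\Big(1+\frac n{\rho k}\Big).$$
Moreover, $n/(\rho k)=(1+\Lambda)e^\Lambda$. Taking logarithms and integrating,
$$nf(k/n)\le k\Big(1+\ln\big(1+(1+\Lambda)e^\Lambda\big)\Big)\le kH. \tag{6}$$

Combining (3)–(6),
$$R_T^\alpha\le\frac{kH}\eta+\frac\eta2(1+\kappa)mT+n\ln\frac{1+2sT/n}\alpha+n+3 .$$
The first two terms sum to $\sqrt{2kmT(1+\kappa)H}$. Since $\kappa H\le2$, the theorem follows. □

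## 7. PROOF OF THEOREM 2

Fix a defender, viewed as a rule mapping her history of actions and observations to the distribution of $v_t$. Set aside $k$ disjoint *blocks* of $N=\lfloor n/k\rfloor\ge2$ targets each.

Each construction below draws hidden parameters before play. These determine an attacker and a strategy $v^*$ with one target per block. By averaging, a lower bound on
$$\mathcal R=\mathbb E\sum_t r_t\cdot(v^*-v_t)$$
is a lower bound on $R_T$ against one of these attackers. We give three constructions and then combine them.

### 7.1 The Cost of Searching

Designate one target in each block as its *decoy*. The decoys may be known to the defender.

**LEMMA 6.** *Let $0<\varepsilon<1/10$ and $\varepsilon^3sT\ge4n$. There is a random oblivious attacker with rewards in $\{0,1\}$, and a random $v^*$ containing each decoy with probability at least $1-\varepsilon$, such that for every defender*
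$$\mathcal R\ge(1-10\varepsilon)\,k(N-1)\ln\frac{\varepsilon^3sT}{4n}.$$

PROOF. *The attacker.* Put $p=\varepsilon s/(2k)$, $\mu=\varepsilon p$ and $t_0=N/(\varepsilon\mu)$. Then $T/(2t_0)\ge\varepsilon^3sT/(4n)\ge1$.

Each block independently draws a *scenario*. For each non-decoy target $i$ in the block, scenario $(i,\tau)$ has density $1/(\mu\tau^2)$ over real $\tau\in[t_0,T/2]$. These scenarios have total probability at most $N/(\mu t_0)=\varepsilon$. With the remaining probability the block is *quiet*. The strategy $v^*$ takes $i$ in scenario $(i,\tau)$, and takes the decoy in a quiet block.

Split the blocks into $s$ groups of at most $\lceil k/s\rceil\le2k/s$ blocks. In every round, each group independently draws one ticket. For each block $b$ in the group, this is the *decoy ticket* of $b$ with probability $\mu$ and the *hidden ticket* of $b$ with probability $p$. Otherwise it is blank, which has probability at least $1-2\varepsilon$.

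A decoy ticket causes an attack on that decoy. A hidden ticket in round $t$ causes an attack on $i$ if the block has scenario $(i,\tau)$ and $t>\tau$, and has no effect otherwise. Every attack has reward $1$, and there are at most $s\le m$ attacks per round.

*Reduction to one target.* Let $\bar r_t$ be the mean of $r_t$ given the scenarios. As $v_t$ is independent of the current tickets, we may replace $r_t$ by $\bar r_t$ in $\mathcal R$. Since $\|v^*\|_1=k\ge\|v_t\|_1$,
$$\bar r_t\cdot(v^*-v_t)\ge\sum_j(\bar r_{t,j}-\mu)(v^*_j-v_{t,j}).$$
Decoys contribute zero to this sum. Every other target outside $v^*$ contributes $\mu v_{t,j}\ge0$. Thus $\mathcal R\ge\sum_i\mathbb EZ_i$, where $i$ ranges over the $k(N-1)$ non-decoys in the blocks and
$$Z_i=\begin{cases}\mu\sum_tv_{t,i}&\text{if the block of $i$ is quiet,}\\[2pt] (p-\mu)\sum_{t>\tau}(1-v_{t,i})-\mu\tau&\text{in scenario }(i,\tau),\\[2pt] 0&\text{otherwise.}\end{cases}$$

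Fix such an $i$, in block $b$. Let $\mathcal G$ record the defender's random bits, the other blocks' scenarios, and all tickets, except that hidden tickets of $b$ are recorded as blank. If $b$ is quiet, then $\mathcal G$ determines the play. Let $c_t$ be the value of $v_{t,i}$ in that play, and put $C(\tau,z)=\sum_{\tau<t<z}c_t$.

Given $\mathcal G$, hidden tickets of $b$ occur independently across rounds, each with probability at most $p'=p/(1-2\varepsilon)$. Let $h=-\ln(1-p')$, so that $h\le p'/(1-p')\le p/(1-3\varepsilon)$. In scenario $(i,\tau)$ the defender follows the quiet play until she sees an attack on $i$. Therefore, given $\mathcal G$ and this scenario,
$$\mathbb E\sum_{t>\tau}(1-v_{t,i})\ge\sum_{\tau<t\le T}(1-c_t)e^{-hC(\tau,t)}\ge\int_\tau^{2\tau}e^{-hC(\tau,z)}dz-\frac1{p'} .$$
The last step uses $\sum_{t>\tau}c_te^{-hC(\tau,t)}\le\sum_{j\ge0}(1-p')^j$ and $C(\tau,z)=C(\tau,\lceil z\rceil)$.

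Now average over the scenario of $b$. Using $(p-\mu)/p'\le1\le\varepsilon\mu\tau$, we get
$$\mathbb E[Z_i\mid\mathcal G]\ge(1-\varepsilon)\mu\sum_tc_t+\frac{1-\varepsilon}\varepsilon\int_{t_0}^{T/2}\!\!\int_\tau^{2\tau}\frac{e^{-hC(\tau,z)}}{\tau^2}\,dz\,d\tau-(1+\varepsilon)\ln\frac T{2t_0}. \tag{7}$$

*Eliminating the search schedule.* Let $A=3+1/\varepsilon$. Convexity of the exponential gives
$$e^{-hC(\tau,z)}\ge(\tau/z)^A\big(1+A\ln(z/\tau)-hC(\tau,z)\big).$$
Substitute this into (7). The coefficient of each $c_t$ is then at least
$$(1-\varepsilon)\Big[\mu-\frac h\varepsilon\int_0^t\tau^{A-2}d\tau\int_t^\infty z^{-A}dz\Big]=(1-\varepsilon)\Big[\mu-\frac{\varepsilon h}{(1+2\varepsilon)^2}\Big].$$
This is nonnegative, because $(1+2\varepsilon)^2(1-3\varepsilon)\ge1$ for $\varepsilon\le1/10$. So we may drop all terms involving the $c_t$.

For the remaining integral, substitute $y=A\ln(z/\tau)$ and use $A\ge13$:
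$$\int_\tau^{2\tau}(\tau/z)^A\big(1+A\ln(z/\tau)\big)dz\ge\frac\tau A\int_0^{A\ln2}(1+y)e^{-y}dy=\frac\tau A\Big(2-\frac{2+A\ln2}{2^{A}}\Big)\ge\frac{(2-\varepsilon)\tau}A .$$
Consequently,
$$\mathbb E[Z_i\mid\mathcal G]\ge\Big[\frac{(1-\varepsilon)(2-\varepsilon)}{1+3\varepsilon}-1-\varepsilon\Big]\ln\frac T{2t_0}\ge(1-10\varepsilon)\ln\frac T{2t_0}.$$
Summing over $i$ proves the lemma. □

### 7.2 The Cost of Estimating

The next two attackers share a template. Each block has a known set of *active* targets. A hidden target $\theta_b$ is uniform on this set, independently across blocks, and $v^*$ covers $\theta=\{\theta_1,\dots,\theta_k\}$.

In each round the attacker selects at most $m$ active targets, independently of $\theta$ and $v_t$ given the defender's history. We specify only the marginal selection probabilities. This suffices by a standard fact: a vector in $[0,1]^n$ whose sum is at most (or exactly) an integer $j$ is the marginal vector of a random set of at most (or exactly) $j$ elements.

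Each selected target $i$ tosses an independent $\pm1$ coin. Its mean is $\delta_{t,i}$ if $i\in\theta$ and zero otherwise, where $\delta_{t,i}\in[0,1)$ is a function of the history. Let $o_{t,i}$ be the outcome if $i$ is both selected and covered, and zero otherwise. We include $o_t$ in the defender's history, which can only help her. Put
$$\ell_{t,i}=\prod_{t'\le t}(1+\delta_{t',i}\,o_{t',i}).$$

Given $\theta$, the probability of a history equals its probability under fair coins times $\prod_b\ell_{t,\theta_b}$. Hence the hidden targets remain independent given the history, and the posterior probability that $\theta_b=i$ is
$$\pi_{t,i}=\frac{\ell_{t,i}}{\sum_{j\text{ active in }b}\ell_{t,j}} . \tag{8}$$

The first attacker strikes each target at a rate roughly proportional to its coverage, while holding its mean reward fixed. Patrolling a target more often then does not speed up learning about it.

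**LEMMA 7.** *Let $0<\varepsilon<1/10$, let $N'\le N$ be a positive integer, and put $n'=kN'$ and $\Lambda'=\ln(n'/K)$. Suppose that*
$$2e^{-\varepsilon^2\Lambda'}\le\varepsilon\qquad\text{and}\qquad 2\Lambda'n'^2\le\varepsilon^4kmT .$$
*With general payoffs, some attacker forces $\mathcal R\ge(1-6\varepsilon)\sqrt{2kmT\Lambda'}$. Given $\theta$ and the past, each reward has mean between $0$ and $\sqrt{2m\Lambda'/(kT)}$.*

PROOF. Make $N'$ targets per block active, and let $\Delta=(1-2\varepsilon)\sqrt{2m\Lambda'/(kT)}$. Let $x_{t,i}$ be the probability that $v_{t,i}=1$ given the defender's history. The attacker can compute it from past play.

Call $i$ *heavy* in round $t$ if $x_{t,i}>k/m$. There are at most $m$ heavy targets, and they are not selected. Every other active target has selection probability and bias
$$q_{t,i}=(1-\varepsilon)\frac mk\,x_{t,i}+\varepsilon\frac m{n'},\qquad\delta_{t,i}=\frac\Delta{q_{t,i}} .$$
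The first hypothesis implies $m\le n'$, so $q_{t,i}\le1$. These probabilities sum to at most $m$. The second hypothesis gives $\delta_{t,i}\le\varepsilon$.

Each selected target is attacked, and its reward is its coin. Thus hidden targets that are not heavy have mean reward $\Delta$, and all other targets have mean reward zero.

Let $W_t$ be the set of active targets that are heavy or covered in round $t$. The expected regret in that round is $\Delta(k-\mathbb E|\theta\cap W_t|)$. We have $|W_t|\le2K$, and $W_t$ is independent of $\theta$ given the history. With $\bar\pi=\varepsilon k/K$, it follows that
$$\mathbb E|\theta\cap W_t|=\mathbb E\sum_{i\in W_t}\pi_{t-1,i}\le2\varepsilon k+\sum_b\Pr(\pi_{t-1,\theta_b}>\bar\pi). \tag{9}$$

Fix $b$ and $t\le T$, and let $\bar\ell$ be the average of $\ell_{t,j}$ over the active targets of $b$. This is the likelihood ratio of the actual law of the history to the law in which block $b$ has only fair coins. Hence $\Pr(\bar\ell\le\varepsilon)\le\varepsilon$. By (8),
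$$\Pr(\pi_{t,\theta_b}>\bar\pi)\le\varepsilon+\Pr\big(\ell_{t,\theta_b}>\varepsilon^2e^{\Lambda'}\big). \tag{10}$$

Condition on $\theta$ and the past, in a round in which $\theta_b$ is not heavy. Dropping indices, Taylor's theorem and $\delta\le\varepsilon$ give
$$\mathbb E(1+\delta o)^\varepsilon=1+xq\Big[\frac{(1+\delta)^{1+\varepsilon}+(1-\delta)^{1+\varepsilon}}2-1\Big]\le1+\frac{\varepsilon(1+\varepsilon)}{2(1-\varepsilon)}\,xq\delta^2 .$$
Whatever the defender does, $xq\delta^2=x\Delta^2/q\le k\Delta^2/((1-\varepsilon)m)$. In rounds where $\theta_b$ is heavy, its likelihood ratio does not change. Therefore
$$\mathbb E\,\ell_{t,\theta_b}^{\,\varepsilon}\le\exp\Big(\varepsilon\Lambda'\,\frac{(1+\varepsilon)(1-2\varepsilon)^2}{(1-\varepsilon)^2}\Big)\le e^{\varepsilon(1-\varepsilon)\Lambda'} .$$
By Markov's inequality, the last probability in (10) is at most $\varepsilon^{-2\varepsilon}e^{-\varepsilon^2\Lambda'}\le2e^{-\varepsilon^2\Lambda'}\le\varepsilon$. So (9) is at most $4\varepsilon k$, and $\mathcal R\ge(1-4\varepsilon)kT\Delta$, which proves the lemma. □

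With standard payoffs, attacking where the defender patrols would reward her. The second attacker therefore uses the same base rate on all active targets, and repeatedly halves the active sets.

**LEMMA 8.** *If $kmT\ge n^2(1+\Lambda)$, then some attacker with rewards in $\{0,1\}$ forces $\mathcal R\ge\frac1{3000}\sqrt{kmT(1+\Lambda)}$.*

PROOF. Let $L=\lceil(1+\Lambda)/4\rceil$, so that $L\le1+\Lambda\le T$. Use $L$ epochs of $T'=\lfloor T/L\rfloor\ge T/(2L)$ rounds, with no attacks afterwards. Let $N_1$ be the largest power of two not exceeding $N$, so that $2kN_1>n$. In epoch $j$, each block has $N_j=2^{1-j}N_1$ active targets.

We have $N_j\ge2$ and $2kN_j\ge m$ for all $j\le L$. This is clear if $L=1$. Otherwise $\Lambda>3$, and $2kN_L>Ke^{\Lambda}2^{1-L}>4K$.

We maintain the invariant that, at the start of each epoch and given the history, the $\theta_b$ are independent and uniform on the active sets. We can therefore restart all likelihood ratios at $1$ and use (8) within the epoch.

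*Within epoch $j$.* Select each active target with probability $q=m/(2kN_j)$. A selected target is attacked, with reward $1$, exactly when its coin is $+1$. Put
$$\delta=\frac1{50}\sqrt{\frac{N_j}{qT'}} .$$
Since $N_j/(qT')\le4Ln^2/(kmT)\le4$, we have $\delta\le1/20$.

Call target $i$ *open* while its likelihood ratio lies in $(0.9,1.1)$. Set $\delta_{t,i}=\delta$ if $i$ is open at the start of round $t$, and $\delta_{t,i}=0$ otherwise. A closed target stays closed for the rest of the epoch. All ratios remain in $[0.855,1.155]$, so (8) gives $\pi_{t,i}\le3/(2N_j)$. Hence
$$\sum_b\Pr(v_{t,\theta_b}=1)\le\frac{3k}{2N_j}\le\frac{3k}4. \tag{11}$$

Given $\theta$, the process $1/\ell_{t,\theta_b}$ is a martingale. It moves only when $\theta_b$ is open, selected and covered. Such a move has conditional variance at most $0.9^{-2}\delta^2/(1-\delta^2)\le\frac43\delta^2$. Closing requires $|1/\ell_{t,\theta_b}-1|\ge1/11$. Chebyshev's inequality and (11) now give
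$$\sum_b\Pr(\theta_b\text{ closes in the epoch})\le121\cdot\tfrac43\delta^2\cdot qT'\cdot\frac{3k}{2N_j}\le\frac k{10}.$$

Every active target has mean reward $q/2$, and an open hidden target has an extra $q\delta/2$. The defender covers at most $k$ active targets. So the expected regret of the epoch is at least
$$T'\,\frac{q\delta}2\,k\Big(1-\frac1{10}-\frac34\Big)=\frac3{2000}\sqrt{\frac{kmT'}2}.$$

*Between epochs.* Let $\pi$ be the posterior in block $b$. The vector $(N_j/2)\pi$ has entries at most $1$ and sum $N_j/2$. It is therefore the marginal vector of a distribution $Q$ on subsets $S$ of size $N_j/2$ of the active set.

Independently across blocks, the attacker draws the next active set from $Q$ conditioned on containing $\theta_b$, and announces it. For $i\in S$, the joint probability of $\theta_b=i$ and the announcement $S$ is $2Q(S)/N_j$. This does not depend on $i$, so the invariant is restored.

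Summing over the epochs gives $\mathcal R\ge\frac3{4000}\sqrt{kmTL}$, which implies the claim. □

### 7.3 Combining the Bounds

Let $Y=kmT/n^2$. Then $\Gamma=\Lambda+\ln Y$ and $\sqrt{kmT\Lambda}=n\sqrt{Y\Lambda}$. When $\Gamma\ge0$,
$$Y\le1\ \Rightarrow\ Y\Lambda=Y\Gamma+Y\ln(1/Y)\le\Gamma+1,\qquad\qquad Y\ge1\ \Rightarrow\ \Lambda\le\Gamma. \tag{12}$$

**Part (a).** Regret never exceeds $2sT$. This gives the upper bound when $sT\le n$, because then $n\ln(1+sT/n)\ge sT\ln2$. Together with Theorem 1, it also gives the upper bound when $sT\ge n$.

For the lower bound, let $C_0=32000^2$ and first suppose $sT\ge C_0n$. We have $k(N-1)\ge n/3$, so Lemma 6 with $\varepsilon=1/20$ gives
$$R_T^+\ge n\Gamma/12\ge n .$$
If $Y\le1+\Lambda$, then (12) gives $\sqrt{Y(1+\Lambda)}=O(\Gamma)$, and this bound suffices. Otherwise, Lemma 8 supplies the square-root term, and the larger of the two bounds is at least half their sum.

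Now suppose $sT<C_0n$, and let $j=\lceil C_0n/(sT)\rceil$. Restarting a defender every $T$ rounds shows that $R^+_{jT}\le jR^+_T$. Hence $R_T^+\ge n/j\ge sT/(2C_0)$.

**Parts (b) and (c).** Theorem 1 gives
$$R_T^+\le R_T^\pm\le(1+o(1))\big(\sqrt{2kmT\Lambda}+n\Gamma\big).$$
Fix $\varepsilon<1/10$. Since $k(N-1)\ge n-2k=(1-o(1))n$, Lemma 6 gives $R_T^+\ge(1-10\varepsilon-o(1))\,n\Gamma$. By (12), the square-root term is $o(n\Gamma)$ whenever $Y=o(\Lambda)$. Letting $\varepsilon\to0$ proves (c), and also proves (b) when $Y\le1$.

Suppose finally that $Y\ge1$. We play two attackers in succession.

In the first $T_1=T-\lceil\varepsilon T\rceil$ rounds, use Lemma 7 with $N'=\lfloor N/\Lambda\rfloor$. Since $N\ge\lfloor e^\Lambda\rfloor$, we have $\Lambda'=(1-o(1))\Lambda$. Since $T\ge e^\Gamma$, we have $T_1=(1-\varepsilon-o(1))T$. Moreover, $2\Lambda'n'^2\le2n^2/\Lambda\le2kmT/\Lambda$. So both hypotheses of that lemma eventually hold with horizon $T_1$.

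In the remaining rounds, use Lemma 6 with the hidden targets $\theta_b$ as decoys. Its scenarios are drawn before play, and are independent of the first phase given $\theta$. Take its strategy $v^*$ as the comparator for the whole game.

Conditioning on $\theta$ and the first phase, Lemma 6 shows that the second phase contributes at least $(1-10\varepsilon-o(1))\,n\Gamma$.

In each block, $v^*$ differs from $\theta$ with probability at most $\varepsilon$. By the bound on mean rewards in Lemma 7, replacing $\theta$ by $v^*$ lowers the expected regret of the first phase by at most $\varepsilon\sqrt{2kmT_1\Lambda'}$. That phase therefore contributes at least $(1-7\varepsilon)\sqrt{2kmT_1\Lambda'}$.

Adding the two contributions and letting $\varepsilon\to0$ proves (b). □

## 8. CONCLUSIONS

A defender without prior knowledge pays two separate costs. She pays about $n\Gamma$ to keep checking targets that appear safe, and a cost of order $\sqrt{kmT(1+\Lambda)}$ to rank the targets under attack. MD-UB attains both in polynomial time with a best-response oracle, under any scheduling constraints. It is minimax optimal up to a universal constant in the model of [16], and asymptotically exact with general payoffs.

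Our results leave open the exact constant of the square-root term under standard payoffs. They concern expected regret against each fixed strategy. The attackers behind the square-root term are adaptive, and we do not claim that its logarithm is needed against oblivious attackers.
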